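\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath}

\title{Tight sound bounds for linear filters with few resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\erel}{\eps_{\mathrm{rel}}}
\newcommand{\eabs}{\eps_{\mathrm{abs}}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
The worst-case gain of a linear filter is the $\ell_1$-norm of its impulse response. For a stable filter with rational coefficients and bit size $L$, we compute deterministically an upper bound within a factor $1+\eps$ of this gain in time $(C/\eps)^r\,\poly(L,R,1/\eps)$. Here $r$, which is at most half the order, counts the frequencies at which the filter resonates more sharply than a chosen threshold $R$. The poles may be exponentially close to the unit circle. If $r=0$, or if the order is at most two, the dependence on $\eps$ improves to a polynomial in $\log(1/\eps)$. At order three, the problem with $\eps$ written in binary is \#P-hard. For internally stable networks that start at zero and do not overflow, we deduce floating-point bounds. They are optimal in a model that charges rounding errors to peak values, up to a factor $1+\eps$ on the result and on the relative rounding error.
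\end{abstract}

\section{Introduction}
To prove that an embedded controller never overflows, a static analyzer has to bound the variables of its digital filters. These bounds must be \emph{sound}: they must hold for every input stream. They should also be close to the truth, since any slack may turn into a false alarm, and they should come at a predictable cost.

Monniaux \cite{Monniaux} showed how to obtain sound bounds for networks of linear filters, rounding errors included. His analysis reduces the problem to upper bounds on the $\ell_1$-norms of rational power series. He bounds such a norm by adding up an initial segment of the series and estimating the remainder from the moduli of the poles. The result is sound, but nothing limits how far it may lie above the true value.

This article is about obtaining soundness, a prescribed accuracy and a guaranteed running time together.

\subsection{Worst-case gains}
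The $\ell_1$-norm of the impulse response is also known as the \emph{worst-case peak gain}. Balakrishnan and Boyd \cite{BB}, and later Volkova, Hilaire and Lauter \cite{VHL}, gave algorithms that evaluate it to any accuracy, the latter with full control of the internal rounding errors. Both proceed by truncation. When a pole lies at distance $\delta$ from the unit circle, truncation needs on the order of $1/\delta$ terms in general. This can be exponential in the number of bits of the coefficients, even for a second-order filter.

We shall see that the distance to the circle is not the real obstacle. Our cost depends instead on the number of different frequencies at which the filter keeps ringing for many periods.

\subsection{Contributions of the article}
Our main result is Theorem~\ref{thm:main} (Sect.~\ref{sec:filters}), on stable filters with rational coefficients. It gives a deterministic, sound bound within a factor $1+\eps$ of the gain. When the number of sharp resonance frequencies is bounded, the time is polynomial in the bit size, in the sharpness threshold and in $1/\eps$, whatever the order. For filters without sharp resonances, and for all second-order filters, $1/\eps$ may be replaced by $\log(1/\eps)$. The analytic tools are in Sect.~\ref{sec:kernels} and the algorithms in Sect.~\ref{sec:norm}.

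In Sect.~\ref{sec:float} we treat fixed- and floating-point networks that are internally stable and start at zero. Within the same time, and up to a factor $1+\eps$ on the result and on the relative rounding error, our bounds are at least as good as any that follow from the blockwise error constraints of \cite{Monniaux}. Section~\ref{sec:numerical} justifies the bit complexities.

Section~\ref{sec:limits} shows that the two logarithmic cases cannot be extended to one resonance or to order three, unless all of \#P is computable in polynomial time. It also shows that a deterministic scheme polynomial in the size and in $1/\eps$ for all stable filters would derandomize $\mathsf{ACC}^0$ circuits in quasi-polynomial time.

\subsection{An introductory example}
Consider the resonator
$o_n=i_n+2\rho\cos\theta\,o_{n-1}-\rho^2o_{n-2}$.
Its impulse response is $\rho^k\sin((k+1)\theta)/\sin\theta$. Take $\rho=1-2^{-40}$ and $\theta$ close to $1$. The mass of the response is then spread over some $10^{12}$ terms, whose sign changes every few steps.

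Our general method cuts time into a few intervals, longer and longer, on each of which the response is close to an undamped oscillation. It then replaces the absolute value by a polynomial. A polynomial of an oscillation is a combination of geometric sequences, so it can be summed over an interval in closed form. The work lies in showing that the number of intervals and the degree of the polynomial stay small, even when many poles crowd together and their contributions nearly cancel.

\section{Linear filters and their resonances}
\label{sec:filters}

\subsection{Definitions}
As in \cite{Monniaux}, $z$ stands for the unit delay. A \emph{filter} is a fraction $F=P/Q=\sum_kh_kz^k$, where $P$ and $Q$ are polynomials with rational coefficients and $Q(0)=1$. Its \emph{size} $L$ is the total bit length of the two lists of coefficients, zeros included. Its \emph{order} is $d=\deg Q$. We leave aside the trivial cases $P=0$ and $d=0$.

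Write $Q(z)=\prod_{i=1}^d(1-\lambda_iz)$. The $\lambda_i$, which are the inverses of the zeros of $Q$, are the \emph{modes}. The filter is \emph{stable} if $|\lambda_i|<1$ for all $i$. Its \emph{gain} $\|F\|_1=\sum_k|h_k|$ is then the supremum of the output over inputs bounded by $1$ \cite[Lemma~1]{Monniaux}.

Let $R\geq1$ be an integer. A point $\omega$ of the unit circle \emph{$R$-covers} a mode $\lambda$ if
\begin{equation}
|\omega-\lambda|\leq R\,(1-|\lambda|).
\end{equation}
The \emph{number of resonances} $r(R)$ is the least number of conjugate pairs $\omega,\bar\omega$ which, together with $1$ and $-1$, $R$-cover all the modes. Since $\lambda/|\lambda|$ $1$-covers $\lambda$, we have
\[
r(R)\leq r(1)\leq d/2 .
\]
Real modes do not count, nor do modes with $1-|\lambda|\geq2/R$. A cluster of modes covered by one point counts once.

For instance, the bilinear transform maps a stable analog pole $p$ to the mode $\lambda=(1+p)/(1-p)$, and then $|1-\lambda^2|/(1-|\lambda|^2)=|p|/|\mathrm{Re}\,p|$. For a Butterworth low-pass design of order $d$, this ratio is at most $1/\sin(\pi/2d)\leq d$. Its modes are therefore $2d$-covered by $\pm1$, whatever the cutoff frequency.

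\subsection{Bounding the gain}
Throughout, $\eps$ is the inverse of a positive integer. An \emph{$\eps$-bound} for $F$ is a rational number $\Gamma$ such that
\[
\|F\|_1\leq\Gamma\leq(1+\eps)\|F\|_1 .
\]
Time is counted in bit operations, and $\poly$ denotes a polynomial whose degree and coefficients are absolute constants.

\begin{thm}\label{thm:main}
Given a stable filter $F$, an integer $R\geq 1$ and $\eps$, an $\eps$-bound for $F$ can be computed deterministically in time
\begin{enumerate}
\item[(a)] $(C/\eps)^{r(R)}\,\poly(L,R,1/\eps)$, where $C$ is an absolute constant;
\item[(b)] $\poly(L,R,\log(1/\eps))$, if $r(R)=0$;
\item[(c)] $\poly(L,\log(1/\eps))$, if $d\leq2$.
\end{enumerate}
On the other hand:
\begin{enumerate}
\item[(d)] for stable filters of order $3$ and $\eps$ written in binary, computing an $\eps$-bound is \#P-hard under polynomial-time Turing reductions.
\end{enumerate}
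\end{thm}

Taking $R=1$ in (a) gives time $(C/\eps)^{d/2}\,\poly(L,1/\eps)$ for every stable filter.

\subsection{A normal form}
\label{sec:normal}
The first nonzero coefficient of $F$ is that of $P$, so $\|F\|_1\geq2^{-L}$. We set
\[
\tau=\eps2^{-L}/100\leq\eps\|F\|_1/100 .
\]
The following lemma is proved in the appendix.

\begin{lem}\label{lem:normal}
For a stable filter $F$, one can compute in time $\poly(L,\log R,\log(1/\eps))$:
\begin{enumerate}
\item[(i)] a stable filter $\tilde F=P/\tilde Q$ of order $d$ with distinct modes $\lambda_i$, such that $\|F-\tilde F\|_1\leq\tau$, and $\tilde F=F$ if the modes of $F$ are distinct;
\item[(ii)] distinct rationals $\varphi_1,\dots,\varphi_r\in(0,1)$, with $r\leq r(R)$, such that each $\lambda_i$ is $7R$-covered by a point of
$\Omega=\{\pm1,\e^{\pm\ii\pi\varphi_1},\dots,\e^{\pm\ii\pi\varphi_r}\}$;
\item[(iii)] a positive integer $\Lambda=\poly(L,\log(1/\eps))$ such that the coefficient $g_k$ of $z^{k+\deg P}$ in $\tilde F$ satisfies
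\[
g_k=\sum_{i=1}^dc_i\lambda_i^k\qquad(k\geq0),
\]
where $d$, $1/\tau$, $|c_i|$, $1/|\lambda_i|$, $1/(1-|\lambda_i|)$ and $1/|\lambda_i-\lambda_j|$ $(i\neq j)$ are at most $2^\Lambda$.
\end{enumerate}
\end{lem}

We keep this notation until the end of Sect.~\ref{sec:norm}. Note that $\|g\|_1\leq1.01\|F\|_1$. Put $J=3\Lambda$ and $\tau'=\tau2^{-J}\geq2^{-4\Lambda}$. Then
\begin{equation}\label{eq:tail}
\sum_{k\geq2^J}|g_k|\leq2^{3\Lambda}\exp(-2^{2\Lambda})\leq\tau .
\end{equation}

Polynomially many initial coefficients of $\tilde F$ can be computed exactly by running the recurrence. It therefore suffices to compute
\begin{equation}\label{eq:goal}
\Sigma=\sum_{1\leq k<2^J}|g_k|\qquad\text{with error at most }\eps\|F\|_1/4 .
\end{equation}
Indeed, adding the initial terms then gives a number $X$ within $\eps\|F\|_1/3$ of $\|F\|_1$, and $X/(1-\eps/3)$ is an $\eps$-bound.

\section{Convolution kernels, one time scale at a time}
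\label{sec:kernels}
The coefficients $c_i$ may be exponentially larger than $\|g\|_1$. The three lemmas of this section give estimates in which they do not appear.

\subsection{Values and local averages}
The first lemma is a discrete form of an inequality of Borwein and Erd\'elyi \cite{BE}, and the proof follows their idea.

\begin{lem}\label{lem:window}
Let $f$ be a real sequence that is a linear combination of at most $D$ complex geometric sequences. For $p\in\{1,2\}$, $n\geq1$ and $t\geq n-1$,
\[
|f_t|^p\leq\frac Dn\sum_{|k-t|<n}|f_k|^p .
\]
\end{lem}

\begin{proof}
The vectors $(f_{a+k})_{0\leq k<n}$, for $a\geq0$, span a space $V$ of dimension at most $D$. Equip it with the $\ell_p$-norm. If $p=2$, take an orthonormal basis $(v^i)$. If $p=1$, take an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm $1$. In both cases, $\kappa_k=\sum_i|v^i_k|^p$ satisfies $|v_k|^p\leq\kappa_k\|v\|_p^p$ for all $v\in V$, and $\sum_k\kappa_k=\dim V$. Choose $k_0$ with $\kappa_{k_0}\leq D/n$ and apply this to the vector with $a=t-k_0$.
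\end{proof}

Let $B_j$ be the block of integers $[2^j,2^{j+1})$, and let
\[
a_j=\sum_{k\in B_j}|g_k|,\qquad
b_j=\Bigl(2^j\sum_{k\in B_j}g_k^2\Bigr)^{1/2} .
\]

\begin{lem}\label{lem:dyadic}
$\sum_{j\geq0}a_j\leq\sum_{j\geq0}b_j\leq\sqrt{6d}\,\sum_{j\geq0}a_j$.
\end{lem}

\begin{proof}
The first inequality is Cauchy--Schwarz. Let $m_j=2^j\max_{B_j}|g_k|$ and $a_{-1}=0$. Lemma~\ref{lem:window} with $p=1$ and $n=2^{j-1}$ gives $m_j\leq2d(a_{j-1}+a_j+a_{j+1})$ for $j\geq1$, and this is obvious for $j=0$. Thus $\sum m_j\leq6d\sum a_j$. Since $b_j^2\leq m_ja_j$, we get $\sum b_j\leq(\sum m_j)^{1/2}(\sum a_j)^{1/2}$.
\end{proof}

\subsection{Merging the modes of a cluster}
The next lemma replaces each mode by a nearby point of the unit circle. Several modes may be sent to the same point; this is what takes the order out of the exponent in Theorem~\ref{thm:main}(a).

\begin{lem}\label{lem:merge}
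Let $f$ be a linear combination of at most $d$ sequences $(\lambda_i^k)_{k\geq0}$, with distinct $\lambda_i$. Suppose that
\[
0<1-|\lambda_i|\leq\delta\leq\frac1{4d},\qquad
|\omega_i|=1,\qquad|\omega_i-\lambda_i|\leq R'\delta .
\]
For every $a\geq0$ there is a linear combination $\psi$ of the sequences $(\omega_i^k)$ such that, for all $k\geq0$,
\[
|f_{a+k}-\psi_k|\leq k\,(R'+3d)\,\delta\,\sqrt{2d\delta}\,
\Bigl(\sum_{t\geq a}|f_t|^2\Bigr)^{1/2} .
\]
\end{lem}

\begin{proof}
Let $V\subset\ell_2(\bbN)$ be the complex span of the $(\lambda_i^k)$, and let $S$ be the shift $(Sx)_k=x_{k+1}$ on $V$. By Schur's theorem, $V$ has an orthonormal basis in which $S=\mathrm{diag}(\lambda_i)+Y$, with $Y$ strictly upper triangular. We work in this basis.

Let $v$ represent evaluation at time $0$, so that $x_0=v^*x$. From $\|Sx\|^2=\|x\|^2-|x_0|^2$ we get
\[
S^*S=\mathrm{Id}-vv^* .
\]
Taking determinants gives $1-\|v\|^2=\prod|\lambda_i|^2\geq1-2d\delta$. Hence $\|v\|^2\leq2d\delta\leq1/2$ and $\|S^{-1}\|\leq\sqrt2$.

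Now $S^*=S^{-1}-vv^*S^{-1}$, and $S^{-1}$ is upper triangular. So $-Y^*$ is the strictly lower triangular part of $vv^*S^{-1}$. The Frobenius norm of that matrix is at most $\|v\|^2\|S^{-1}\|\leq3d\delta$, whence $\|Y\|\leq3d\delta$.

The unitary matrix $Z=\mathrm{diag}(\omega_i)$ thus satisfies $\|S-Z\|\leq(R'+3d)\delta$. Both $S$ and $Z$ are contractions, so $\|S^k-Z^k\|\leq k(R'+3d)\delta$. As $f_{a+k}=v^*S^kS^af$, the sequence $\psi_k=v^*Z^kS^af$ has the required property.
\end{proof}

To use the lemma near the block $B_j$, $j\geq1$, we first discard the modes that have died out. Set $\delta_j=14\Lambda2^{-j}$. Let $g^{(j)}$ be the part of $g$ formed by the modes with $1-|\lambda_i|\leq\delta_j$. By Lemma~\ref{lem:normal}(iii),
\begin{equation}\label{eq:dead}
\sum_{k\geq2^{j-1}}|g_k-g^{(j)}_k|\leq2^{3\Lambda}\e^{-7\Lambda}\leq\tau' .
\end{equation}

\section{Bounding the 1-norm}
\label{sec:norm}
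We describe the algorithms over the complex numbers and postpone the choice of a working precision to Sect.~\ref{sec:numerical}. Long geometric sums are evaluated by repeated squaring, using
\begin{equation}\label{eq:geom}
\sum_{k=a}^{a+2^n-1}x^k=x^a\prod_{l<n}\bigl(1+x^{2^l}\bigr).
\end{equation}

\subsection{Rough bounds and statistical estimates}
Lemma~\ref{lem:dyadic} has two consequences that do not depend on the number of resonances.

\begin{cor}\label{cor:rough}
For any stable filter, a number between $\|F\|_1$ and $3\sqrt d\,\|F\|_1$ can be computed deterministically in time $\poly(L)$. A randomized algorithm running in time $\poly(L,1/\eps)$ returns an $\eps$-bound with probability at least $3/4$.
\end{cor}

\begin{proof}
For the first claim take $\eps=1$. Each $b_j^2$ is a combination of $d^2$ geometric sums. Compute $\sum_{j<J}b_j$, rounded upward by at most $\tau$, and add $2\tau$ and the absolute values of the coefficients of $\tilde F$ up to degree $\deg P$. The result lies between $\|F\|_1$ and $(1.01\sqrt{6d}+0.03)\|F\|_1$.

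For the second, estimate each $a_j$, $j<J$, from $n=700d/\eps^2$ independent uniform indices in $B_j$. This gives an unbiased estimate of $\Sigma$, of variance at most $\sum_jb_j^2/n\leq6d\|g\|_1^2/n$. By Chebyshev's inequality, its error is at most $\eps\|F\|_1/5$ with probability at least $3/4$. Evaluating it to within $\tau$ achieves \eqref{eq:goal}.
\end{proof}

The randomized answer may fall below the gain, so it cannot serve in a sound analyzer.

\subsection{The general case}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $D=|\Omega|=2r+2$. Let $N$ be the least power of two such that
\[
\xi:=\frac{3\,(7R+3d)\,(14\Lambda)\,\sqrt{28d\Lambda}}{N}\leq\frac{\eps}{3600\sqrt d}.
\]
Then $N=\poly(L,R,1/\eps)$ and $N\geq56d\Lambda$. The blocks with $2^j<ND$ are summed term by term. We cut each other block $B_j$, $j<J$, into $N$ \emph{pieces} of length $\ell=2^j/N\geq D$. For these blocks, $\delta_j\leq1/(4d)$.

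For a piece $I$, let $I'$ and $I^+$ be $I$ extended on each side by $\ell/2$ and by $\ell$ points respectively. We have $I^+\subset B_{j-1}\cup B_j\cup B_{j+1}$. An integer lies in at most five of the sets $I^+$: three from its own block and one from each adjacent block.

\medskip\noindent\emph{Step 1: fitting oscillations.}
For each piece, we compute the combination $\psi^I$ of the sequences $(\omega^k)$, $\omega\in\Omega$, that is closest to $g$ in $\ell_2(I^+)$. The normal equations involve only geometric sums. The sequence $\psi^I$ is real, because $g$ is real and $\Omega$ is closed under conjugation.

Let $t_j=(\sum_{k\geq2^{j-1}}g_k^2)^{1/2}$. Apply Lemma~\ref{lem:merge} to $g^{(j)}$, with $\delta=\delta_j$, $R'=7R$, $a=\min I^+$ and $k<3\ell$. Together with \eqref{eq:dead}, it shows that some combination of the $(\omega^k)$ differs from $g$ at each point of $I^+$ by at most
\[
\xi2^{-j/2}(t_j+\tau')+\tau'\leq\eta_j:=\xi2^{-j/2}t_j+2\tau' .
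\]
The least-squares fit does at least as well in $\ell_2(I^+)$. By Cauchy--Schwarz, $\sum_{I^+}|g_k-\psi^I_k|\leq3\ell\eta_j$.

Since $t_j\leq\sum_{i\geq j-1}2^{-i/2}b_i$, Lemma~\ref{lem:dyadic} gives
\[
\sum_{j\geq1}2^{j/2}t_j\leq\frac{\sqrt2}{1-2^{-1/2}}\sum_ib_i\leq12\sqrt d\,\|g\|_1 .
\]
Summing over all pieces, we obtain
\begin{equation}\label{eq:fit}
\Delta:=\sum_I\sum_{k\in I^+}|g_k-\psi^I_k|
\leq36\,\xi\sqrt d\,\|g\|_1+6\tau\leq0.08\,\eps\|F\|_1 .
\end{equation}

\medskip\noindent\emph{Step 2: bounding their amplitudes.}
Define $M_I\geq0$ by $M_I^2=(2D/\ell)\sum_{k\in I'}(\psi^I_k)^2$, again a combination of geometric sums. We use Lemma~\ref{lem:window} twice, with $n=\ell/2$. For $p=2$ it gives $|\psi^I_k|\leq M_I$ on $I$. For $p=1$ it gives $\max_{I'}|\psi^I_k|\leq(2D/\ell)\sum_{I^+}|\psi^I_k|$, and therefore
\[
\ell M_I\leq2D\sum_{k\in I^+}|\psi^I_k| .
\]
Compute a rational $\hat M_I\in[M_I+\tau'/2,M_I+\tau']$. Then
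\begin{equation}\label{eq:amp}
\sum_I|I|\,\hat M_I\leq2D\,(5\|g\|_1+\Delta)+\tau\leq11D\|F\|_1 .
\end{equation}

\medskip\noindent\emph{Step 3: removing the absolute value.}
On $[-1,1]$, the function $|x|$ has the Chebyshev expansion
\[
|x|=\frac2\pi+\frac4\pi\sum_{i\geq1}\frac{(-1)^{i+1}}{4i^2-1}\,\mathsf T_{2i}(x).
\]
Its truncation $p_n$ to $i\leq n$ has degree $2n$ and error at most $2/(\pi(2n+1))\leq1/(3n)$. Take $n=37D/\eps$ and
\[
\hat\Sigma=\sum_I\hat M_I\sum_{k\in I}p_n\bigl(\psi^I_k/\hat M_I\bigr).
\]
By \eqref{eq:fit} and \eqref{eq:amp},
\[
\Bigl|\hat\Sigma-\sum_I\sum_{k\in I}|g_k|\Bigr|
\leq\Delta+\frac{11D\|F\|_1}{3n}\leq0.18\,\eps\|F\|_1 .
\]
Evaluating $\hat\Sigma$ to within $\tau$ therefore achieves \eqref{eq:goal}.

\medskip\noindent\emph{Cost.}
Write $\omega_i=\e^{\ii\pi\varphi_i}$. The sequence $p_n(\psi^I_k/\hat M_I)$ is a combination of the sequences
\[
(\pm\omega_1^{e_1}\cdots\omega_r^{e_r})^k,\qquad e\in\bbZ^r,\quad\textstyle\sum_i|e_i|\leq2n ,
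\]
which we index formally by the sign and by $e$. There are two of them if $r=0$. If $r\geq1$, then $2n\leq296r/\eps$, and their number is at most
\[
2^{r+1}\binom{2n+r}{r}\leq2\Bigl(\frac{2\e(2n+r)}r\Bigr)^r\leq2\,(2000/\eps)^r .
\]
Horner's rule yields their coefficients with $O(nD)$ operations per sequence, and \eqref{eq:geom} sums each sequence over $I$. There are at most $NJ$ pieces.
\end{proof}

\subsection{Filters without sharp resonances}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $\Omega=\{\pm1\}$. Let $N$ now be the least power of two with $N\geq98R\Lambda$. Sum the blocks with $2^j<N$ directly, and cut the other blocks $B_j$, $j<J$, into $N$ pieces of length $\ell=2^j/N$. Each mode of $g^{(j)}$ has the form $\lambda=\pm(1+\mu)$ with $|\mu|\leq7R\delta_j\leq1/\ell$. On the piece that starts at $a$,
\[
\lambda^{a+k}=\lambda^a(\pm1)^k\sum_{i\geq0}\binom ki\mu^i,
\qquad\Bigl|\binom ki\mu^i\Bigr|\leq\frac1{i!}\qquad(0\leq k<\ell).
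\]
Dropping the terms with $i\geq n:=6\Lambda+2$ changes $g^{(j)}_{a+k}$ by at most $2^{2\Lambda+1}/n!\leq\tau'$.

Take real parts, round the coefficients and use \eqref{eq:dead}. For each parity of $k$, we get a rational polynomial in $k$, of polynomial degree and bit size, that is within $3\tau'$ of $g_{a+k}$ on the piece. By locating its roots, we split the piece into $O(n)$ intervals of integers on which its sign is constant. The sum of a polynomial over an arithmetic progression has an exact closed form. We thus obtain $\Sigma$ with error at most $3\tau'2^J=3\tau$.
\end{proof}

\subsection{Second-order filters}
With two conjugate modes, the signs of the kernel are given by a rotation, and we can follow them with Euclid's algorithm. For elements $U,V$ of a monoid and integers $a,b,n\geq0$, $q\geq1$, put
\[
W(a,b,q,n;U,V)=\prod_{k=1}^nU^{f(k)-f(k-1)}\,V,
\qquad f(k)=\Bigl\lfloor\frac{ak+b}q\Bigr\rfloor ,
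\]
the factors being written from left to right. The next lemma is folklore; a proof is in the appendix.

\begin{lem}\label{lem:euclid}
A sequence of monoid multiplications that produces $W(a,b,q,n;U,V)$ from $U$ and $V$ can be found in time polynomial in the bit size of $a,b,q,n$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If the modes of $F$ are real, then $r(1)=0$ and (b) applies. Otherwise $\tilde F=F$ and
\[
g_k=2\,\mathrm{Re}(c\lambda^k)=2|c|\,|\lambda|^k\sin\pi(\alpha k+\beta),
\]
where $\alpha=\arg(\lambda)/\pi$ and $\beta=\arg(c)/\pi+1/2$. An approximation of $c$ certifies either $|c|\leq\tau'$ or $|c|\geq\tau'/2$. In the first case $\Sigma\leq2\tau$ and we are done.

In the second case, compute nonnegative fractions $a/q$ and $b/q$ that are within $\theta=2^{-8\Lambda-4}$ of $\alpha$ and $\beta$ modulo $2$. Let $s_k=(-1)^{f(k)}$. Since $s_k\sin(\pi(ak+b)/q)\geq0$, we have $s_kg_k\geq-2\pi|c|\theta(k+1)$. Hence
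\[
0\leq\Sigma-\sum_{1\leq k<2^J}s_kg_k\leq4\pi|c|\,\theta\,2^{2J}\leq\tau .
\]
It remains to compute $\sum s_k\lambda^k$. Take
\[
U=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad
V=\begin{bmatrix}\lambda&\lambda\\0&1\end{bmatrix}.
\]
By induction on $n$, the first row of $W(a,b,q,n;U,V)$ is
$s_0\,(s_n\lambda^n,\ \sum_{k=1}^ns_k\lambda^k)$.
We apply Lemma~\ref{lem:euclid} with $n=2^J-1$.
\end{proof}

\section{Semantics of networks: fixed- and floating-point}
\label{sec:float}

\subsection{Constraints on the errors}
Consider a network of adders, multipliers by rational constants and unit delays, in which every cycle contains a delay. We assume that the delays start at zero. We also assume that the network is \emph{internally stable}: its state transition matrix $A$ has spectral radius less than $1$. Its subnetworks need not be stable. All its transfer functions can be computed in polynomial time, with the common denominator $Q=\det(\mathrm{Id}-zA)$. We define $d$ and $r(R)$ from this $Q$.

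At time $t$, let $y_{i,t}$ be the exact result of the $i$-th arithmetic operation on its actual operands, and let $y_{i,t}+e_{i,t}$ be the value it delivers. With $u$ the vector of inputs and $o$ the vector of outputs, linearity gives
\begin{equation}
y=T'u+Ge,\qquad o=Tu+He ,
\end{equation}
where $T',G,T,H$ are matrices of stable filters. The ideal output is $Tu$.

In the absence of overflow, fixed- and floating-point operations satisfy $|e_{i,t}|\leq\erel|y_{i,t}|+\eabs$ for rational constants $\erel\geq0$ and $\eabs>0$ \cite[\S6]{Monniaux}. Fix a vector $U$ of nonnegative rationals. We call a run \emph{admissible} if, for all $i$, $j$ and $t$,
\begin{equation}\label{eq:adm}
|u_{j,t}|\leq U_j,\qquad|e_{i,t}|\leq\erel\max_{t'\leq t}|y_{i,t'}|+\eabs .
\end{equation}
Machine runs with inputs bounded by $U$ and no overflow are admissible. Moreover, every admissible run satisfies the constraints that \cite[\S7.2]{Monniaux} attaches to the basic blocks, since these compare errors with peak values. Any bound deduced from those constraints must therefore hold for all admissible runs.

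\subsection{The best bounds and their computation}
Following \cite{Monniaux}, $N_1(M)$ is the matrix of the gains of the entries of $M$. Put
\[
K=\erel N_1(G),\qquad f=\erel N_1(T')U+\eabs\mathbf 1,\qquad w=\sum_{n\geq0}K^nf .
\]
Entries of $w$ may be infinite, and $0\cdot\infty=0$. The next lemma adapts the exact small-gain analysis of Khammash and Pearson \cite{KP}.

\begin{lem}\label{lem:opt}
Over all admissible runs and all times, the coordinatewise suprema of $|o|$ and of $|o-Tu|$ are $N_1(T)U+N_1(H)w$ and $N_1(H)w$.
\end{lem}

\begin{proof}
We first show $|e_{i,t}|\leq w_i$ by induction along the order of evaluation. For $t'\leq t$, the value $y_{i,t'}$ depends only on inputs and on errors committed before $e_{i,t}$. So $|y_{i,t'}|\leq(N_1(T')U+N_1(G)w)_i$, and $|e_{i,t}|\leq(f+Kw)_i=w_i$. The upper bounds follow.

For the converse, call \emph{budget} the vector of right-hand sides of the second inequality in \eqref{eq:adm}. It never decreases during a run. Say that a finite vector $v\geq0$ is \emph{reachable} if, for each $0<\theta<1$, some finite admissible run ends with a budget of at least $\theta v$. Every continuation of that run with $|u|\leq U$ and $|e|\leq\theta v$ is admissible.

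Let $(X,Y)$ be a row of $(T',G)$, of $(T,H)$ or of $(0,H)$. Continue the run for $n$ steps, with inputs and errors of these maximal magnitudes, and with signs matching the time-reversed kernels of the row. As $n\to\infty$, the effect of the earlier steps vanishes, and the last value of $Xu+Ye$ tends to $N_1(X)U+\theta N_1(Y)v$.

Do this for each row of $(T',G)$ in turn. The final budget is at least $f+\theta Kv$, up to an arbitrarily small loss. As $f>0$ and $\theta$ is arbitrary, $f+Kv$ is reachable. Starting from $v=0$, all partial sums of the series $w$ are reachable. The rows of $(T,H)$ and $(0,H)$ then give the lower bounds.
\end{proof}

\begin{thm}\label{thm:float}
Take an internally stable network that starts at zero, and let $L$ be the bit size of the network together with $U$, $\erel$ and $\eabs$. Within each of the time bounds of Theorem~\ref{thm:main}(a)--(c), under the corresponding hypothesis, a deterministic algorithm either reports failure or returns bounds on $|o|$ and $|o-Tu|$ that hold for all admissible runs.

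Suppose that $w$ stays finite when $\erel$ is replaced by $(1+\eps)\erel$. Then the algorithm does not fail, and its bounds are at most $1+\eps$ times the exact suprema for that larger value of $\erel$.
\end{thm}

\begin{proof}
Replace every gain by an $\eps$-bound, obtaining $\hat K$ and $\hat f$. The nonnegative matrix $\hat K$ has spectral radius less than $1$ if and only if $\mathrm{Id}-\hat K$ has a nonnegative inverse. Test this in rational arithmetic, and report failure if it does not hold. Otherwise let $\hat w=(\mathrm{Id}-\hat K)^{-1}\hat f=\sum\hat K^n\hat f\geq w$, and evaluate the formulas of Lemma~\ref{lem:opt} with $\hat w$ and the $\eps$-bounds. The results are sound.

Let $K^+$, $f^+$ and $w^+$ correspond to $(1+\eps)\erel$. Then $\hat K\leq K^+$ and $\hat f\leq f^+$. If $w^+$ is finite, then $\sum(K^+)^n$ converges, because $f^+>0$. So the test succeeds and $\hat w\leq w^+$. The bounds used for $N_1(T)$ and $N_1(H)$ contribute the remaining factor $1+\eps$.
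\end{proof}

A nonzero initial value can be handled soundly as one more input, injected at the output of its delay. We make no optimality claim in that case.

\section{Numerical considerations}
\label{sec:numerical}
We use two standard facts. The complex roots of a rational polynomial can be approximated to $b$ bits in time polynomial in $b$ and in the size of the polynomial \cite{Pan}. The constant $\pi$, square roots and the elementary functions can likewise be evaluated in polynomial time \cite{Brent}. Below, ``polynomial'' refers to the parameters allowed in the relevant part of Theorem~\ref{thm:main}.

Consider an arithmetic circuit of depth $n$ in which all exact values, and the inverses of all divisors, have modulus at most $2^B$, with $B\geq1$. As long as errors stay below $2^{-B-1}$, a gate amplifies them by at most $2^{O(B)}$. Working with $b+O(nB)$ fractional bits therefore yields the outputs to within $2^{-b}$.

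In our algorithms, $n$ and $B$ are polynomial.
\begin{itemize}
\item Large exponents are applied only to numbers of modulus at most $1$, and \eqref{eq:geom} involves no division.
\item The divisors $\lambda_i-\lambda_j$ and $\hat M_I$, and the numbers whose arguments are taken, have modulus at least $\tau'/2$.
\item The Gram matrix in Step~1 is that of $D$ sequences on $3\ell\geq D$ consecutive points. By the Cauchy--Binet formula, its determinant is at least the squared modulus of the Vandermonde determinant of $\Omega$. This is at least $2^{-\poly}$, since the $\varphi_i$ are distinct rationals of polynomial size. The inverse matrix thus has norm at most $2^{\poly}$, and it suffices to solve exactly a rational approximation of the system.
\item Step~3 may use many gates, but its depth is polynomial when the final sums are arranged as balanced trees. Its values are at most $2^{\poly}$ because $p_n$ has polynomial degree.
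\item Each matrix built through Lemma~\ref{lem:euclid} is a word in $U$ and $V$ of length at most $2^{\poly}$. Its diagonal entries have modulus at most $1$, and its upper right entry is bounded by that length.
\end{itemize}
A polynomial working precision is therefore enough, and it can be fixed in advance.

\section{Limits to further improvement}
\label{sec:limits}

\subsection{Third-order filters}
We start from a counting version of the theorem of Manders and Adleman on quadratic congruences \cite{MA}. The appendix contains a short proof along their lines.

\begin{lem}\label{lem:count}
Given positive integers $b$ and $\gamma$ in binary, it is \#P-hard to count the pairs $(x,y)\in\bbZ\times\bbN$ with $x^2+by=\gamma$.
\end{lem}

We shall encode both unknowns in the time index $k=x+My$. Near its maxima, an oscillation of period $M$ supplies the term $x^2$, while its slow decay supplies the term $by$.

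\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Put
\[
B=\max(b,3\gamma+3),\qquad M=1000B^4,\qquad\kappa=2\pi^2/M^2,\qquad\sigma=\kappa b/M ,
\]
and let $v_k=(1-\e^{-\sigma k}\cos(2\pi k/M))/\kappa$. For $a\in\{\gamma-1,\gamma,\gamma+1\}$, let $F_a$ be the series with coefficients
\[
\kappa\,\e^{-\sigma k}(v_k-a)=(1-\kappa a)\,\e^{-\sigma k}-\e^{-2\sigma k}\cos(2\pi k/M).
\]
It is a real rational function with the three modes $\e^{-\sigma}$ and $\e^{-2\sigma\pm2\ii\pi/M}$. Since $|u+1|+|u-1|-2|u|=2\max(0,1-|u|)$,
\begin{equation}\label{eq:second}
\frac{\|F_{\gamma-1}\|_1+\|F_{\gamma+1}\|_1-2\|F_\gamma\|_1}{2\kappa}
=\sum_{k\geq0}\e^{-\sigma k}\max(0,1-|v_k-\gamma|).
\end{equation}
Write $k=x+My$ with $-M/2<x\leq M/2$. As $k$ ranges over $\bbN$, we get each such pair with $y\geq0$ once, except those with $y=0$ and $x<0$. Let $c=1-\cos(2\pi x/M)$.

\emph{Only pairs with $|x|,y\leq B$ contribute.}
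If $v_k\leq\gamma+1$, then $\e^{-\sigma k}(1-c)\geq1-\kappa(\gamma+1)\geq1/2$. Each of the two factors is then at least $1-\kappa(\gamma+1)$. The first gives $\sigma k\leq2\kappa(\gamma+1)$, so $y\leq2\gamma+3$. The second, with $c\geq4\kappa x^2/\pi^2$, gives $x^2\leq3(\gamma+1)$. The solutions of $x^2+by=\gamma$ lie in the same box.

\emph{In that box, $v_k$ is close to $x^2+by$.}
We have
\[
0\leq\sigma k=\kappa\Bigl(by+\frac{bx}M\Bigr)\leq2\kappa B^2,\qquad
0\leq\kappa x^2-c\leq\frac{\kappa^2x^4}6 .
\]
As $\kappa v_k=(1-\e^{-\sigma k})+c-c\,(1-\e^{-\sigma k})$, it follows that
\[
|\kappa v_k-\sigma k-\kappa x^2|
\leq\frac{(\sigma k)^2}2+\frac{\kappa^2x^4}6+\kappa x^2\sigma k\leq5\kappa^2B^4 .
\]
Therefore $|v_k-x^2-by|\leq B^2/M+5\kappa B^4\leq2B^2/M$. Also $1-\e^{-\sigma k}\leq B^2/M$.

Each term of \eqref{eq:second} in the box is thus within $3B^2/M$ of $1$ if $x^2+by=\gamma$, and of $0$ otherwise. The box has at most $6B^2$ points. So \eqref{eq:second} is within $18B^4/M<0.02$ of the number of solutions, not counting $(-\sqrt\gamma,0)$. We add that solution separately when $\gamma$ is a square.

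\emph{Rational coefficients.}
We have $1-\e^{-\sigma}\geq M^{-3}$. Hence $\|F_a\|_1\leq2M^3$, and the denominator $Q$ satisfies $\|1/Q\|_1\leq M^9$. Round the coefficients of the numerator and of $Q$ to $O(\log M)$ bits, keeping $Q(0)=1$. By Lemma~\ref{lem:perturb} in the appendix, this gives a stable filter of order $3$ within $\kappa/20$ of $F_a$ in $\ell_1$-norm. An $\eps$-bound for it with $\eps=M^{-6}$ is within $\kappa/10$ of $\|F_a\|_1$. Three such bounds give \eqref{eq:second} to within $0.2$, which determines the count.
\end{proof}

\subsection{Many resonances}
In view of Corollary~\ref{cor:rough}, removing the factor $(C/\eps)^{r}$ is a question of derandomization. Recall that $\mathsf{ACC}^0$ circuits have constant depth and use NOT gates together with unbounded AND, OR and counting gates modulo a fixed integer.

\begin{thm}\label{thm:acc}
Suppose that $\eps$-bounds for all stable filters can be computed in deterministic time $\poly(L,1/\eps)$. Then, for each fixed depth and modulus, the acceptance probability of an $\mathsf{ACC}^0$ circuit of size $n$ can be computed to within $1/n$ in deterministic time $2^{(\log n)^{O(1)}}$.
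\end{thm}

\begin{proof}
We may assume that the circuit has $n$ inputs. By the algorithmic form of the theorem of Yao and of Beigel and Tarui \cite[Lemma~4.1]{Williams}, it can be rewritten in quasi-polynomial time as $\Phi(\nu(x))$. Here $\nu(x)$ counts the true gates among quasi-polynomially many, say $W$, AND gates of polylogarithmic fan-in, and $\Phi$ is computable in quasi-polynomial time.

Let $q_1,\dots,q_n$ be the first primes above $4n^2$, with product $\Pi$. Let $x_i(k)=1$ if $(k\bmod q_i)<q_i/2$, and $x_i(k)=0$ otherwise. Draw $k\in\bbN$ with probability $(1-\rho)\rho^k$, where $\rho=1-1/(8n\Pi)$. As $\rho^\Pi\geq1-1/(8n)$, the residue $k\bmod\Pi$ is within $1/(8n)$ of uniform in total variation. By the Chinese remainder theorem, $x(k)$ is then within $1/(4n)$ of uniform.

For an integer $a\in[-1,W+1]$, the expectation $E_a=\mathbb E\,|\nu(x(k))-a|$ is the gain of the kernel $(1-\rho)\rho^k(\nu(x(k))-a)$. Each AND gate is periodic in $k$, with a quasi-polynomial period. This kernel is therefore that of a stable filter which can be written down in quasi-polynomial time. Moreover, for $0\leq a\leq W$,
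\[
\Pr[\nu(x(k))=a]=(E_{a-1}+E_{a+1}-2E_a)/2 .
\]
Since $E_a\leq W+1$, bounds with $1/\eps=8n(W+1)^2$ give $\Pr[\Phi(\nu(x(k)))=1]$ to within $1/(8n)$.
\end{proof}

We know of no algorithm that achieves the conclusion for a modulus such as $6$. The theorem is thus an obstacle, but not an impossibility result.

\section{Related works}
Feret \cite{Feret} designed abstract domains for filters of low order, and Monniaux \cite{Monniaux} treated general networks. Bounding each rounding error through its own transfer function is established practice in fixed-point design \cite{HL}. Balakrishnan and Boyd \cite{BB} already combined gain evaluation with the theory of \cite{KP}. What Theorem~\ref{thm:float} adds to these ideas is its guarantee on accuracy and running time together.

The closest algorithms for the gain are the truncation methods of \cite{BB,VHL}. Truncation takes polynomial time when $1/(1-\max|\lambda_i|)$ is polynomially bounded, a situation contained in Theorem~\ref{thm:main}(b). Without truncation, the Hankel singular value bounds used in \cite{BB} enclose the gain within a factor $O(d)$; Corollary~\ref{cor:rough} gives $O(\sqrt d)$. Luca, Ouaknine and Worrell \cite{LOW} used the description of second-order signs by a rotation to prove transcendence results. We use it to compute.

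A neighbouring problem is the total variation distance between succinctly described distributions. Kiefer \cite{Kiefer} proved it \#P-hard to approximate, with an error written in binary, for labelled Markov chains whose number of states is part of the input. Theorem~\ref{thm:main}(d) needs only one matrix, of dimension three. Recently, Bhattacharyya, Cormode, Fu and Meel \cite{BCFM} gave a randomized approximation scheme for weighted tree automata, and Fu \cite{Fu} obtained deterministic approximations by compressing zonotopes. These works address distributions rather than filters. However, $h_k$ is a matrix product indexed by the binary digits of $k$, so such methods can presumably be adapted to give a randomized scheme for the gain, and a deterministic one at bounded order. We accordingly regard the randomized part of Corollary~\ref{cor:rough} as a by-product. The point of Theorem~\ref{thm:main}(a) is that it is deterministic and that the order does not appear in the exponent.

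Lemma~\ref{lem:window} is essentially due to Borwein and Erd\'elyi \cite{BE}. The estimate on the triangular part of a contraction in Lemma~\ref{lem:merge} is in the spirit of Davies and Simon \cite{DS}.

\section{Conclusions and future works}
For stable filters with a bounded number of sharp resonances, sound bounds of prescribed relative accuracy can be computed in polynomial time, however close the poles are to the unit circle. When the cost must be polynomial in the number of correct digits, order two is tractable and order three is \#P-hard.

We have not implemented the algorithms, and the constants in the general one are large; choosing the pieces adaptively should reduce them. Two theoretical questions remain. One is whether the exponent of $1/\eps$ can be made independent of $r$, at the price of a factor depending on $r$ alone. The other is whether Theorem~\ref{thm:float} has an analogue for the finer model in which each rounding error is compared with the current value instead of the peak value.

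\appendix
\section{Auxiliary lemmas}
Let $\chi(x)=x^dQ(1/x)=\prod_i(x-\lambda_i)$.

\begin{lem}\label{lem:gap}
The modes of a stable filter satisfy $|\lambda_i|\geq2^{-L}$ and $1-|\lambda_i|\geq\delta_0:=2^{-2dL-d^2-1}$. If they are distinct, then $|\lambda_i-\lambda_j|\geq\delta_0$ for $i\neq j$.
\end{lem}

\begin{proof}
The coefficients of $Q$ have a common denominator at most $2^L$. In particular $|\lambda_i|\geq|\chi(0)|\geq2^{-L}$. Up to sign, $\prod_{i,j}(1-\lambda_i\lambda_j)$ and $\prod_{i\neq j}(\lambda_i-\lambda_j)$ are the resultants of $\chi$ with $Q$ and with $\chi'$. These are Sylvester determinants of dimension at most $2d$, so they have modulus at least $2^{-2dL}$ when nonzero. Every factor has modulus at most $2$, hence at least $2^{-2dL-d^2}$. The first product is nonzero and contains the factor $1-|\lambda_i|^2\leq2(1-|\lambda_i|)$.
\end{proof}

\begin{lem}\label{lem:perturb}
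Let $P,Q,\tilde P,\tilde Q$ be real polynomials with $Q(0)=\tilde Q(0)=1$. Suppose that $\|1/Q\|_1$ is finite and $\|\tilde Q-Q\|_1\|1/Q\|_1\leq1/2$. Then $\tilde Q$ has no zero in the closed unit disc, and
\[
\|\tilde P/\tilde Q-P/Q\|_1\leq2\|1/Q\|_1\bigl(\|\tilde P-P\|_1+\|P/Q\|_1\|\tilde Q-Q\|_1\bigr).
\]
\end{lem}

\begin{proof}
The $\ell_1$-norm is submultiplicative, so a Neumann series gives $\|1/\tilde Q\|_1\leq2\|1/Q\|_1$. This excludes zeros in the closed disc. The bound follows from
$\tilde P/\tilde Q-P/Q=\bigl(\tilde P-P-(P/Q)(\tilde Q-Q)\bigr)/\tilde Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
(i) If $\chi$ is squarefree, take $\tilde Q=Q$. Otherwise take $\tilde Q=Q+\eta z^d$, whose modes are the roots of $\chi+\eta$. At most $d$ values of $\eta$ produce a zero root or a multiple root. By trying $d+1$ candidates, we find a good value of polynomial size with
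\[
0<\eta\leq\min\bigl((\delta_0/4)^d,\ \tau\delta_0^{2d}/(2\|P\|_1)\bigr).
\]
Since $\|1/Q\|_1\leq\delta_0^{-d}$, Lemma~\ref{lem:perturb} gives (i).

(ii) A new mode $\lambda$ satisfies $|\chi(\lambda)|\leq(\delta_0/4)^d$, so it is within $\delta_0/4$ of an old mode. A point that $R$-covers this old mode then $2R$-covers $\lambda$. Put $\theta=|\arg\lambda|\in[0,\pi]$ and $\delta=1-|\lambda|$. If $\e^{\pm\ii\phi}$, with $\phi\in[0,\pi]$, $2R$-covers $\lambda$, then
$|\phi-\theta|\leq(\pi/2)(2R+1)\delta\leq5R\delta$.

For each new mode, compute a closed interval whose endpoints are rational multiples of $\pi$, which contains $[\theta-5R\delta,\theta+5R\delta]$ and lies in $[\theta-6R\delta,\theta+6R\delta]$. Polynomial precision suffices, by Lemma~\ref{lem:gap} applied to $\tilde F$. Discard the intervals that contain $0$ or $\pi$. The others lie in $(0,\pi)$, and some $r(R)$ points meet them all. Repeatedly pick the leftmost right endpoint and discard the intervals that contain it. This greedy rule uses a minimum number of points $\pi\varphi_1,\dots,\pi\varphi_r$, so $r\leq r(R)$. Each mode is within $(6R+1)\delta$ of a point of $\Omega$.

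(iii) Write $P=\sum_{l\leq m}P_lz^l$, with $m=\deg P$. The partial fraction decomposition of $1/\tilde Q$ gives the formula for $g_k$, with
\[
c_i=\frac{\lambda_i^{d-1}\sum_lP_l\lambda_i^{m-l}}{\prod_{j\neq i}(\lambda_i-\lambda_j)} .
\]
Lemma~\ref{lem:gap}, applied to $\tilde F$, provides $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euclid}]
The product depends only on $b$ modulo $q$, so assume $b<q$. If $a\geq q$, then
\[
W(a,b,q,n;U,V)=W(a\bmod q,b,q,n;U,U^{\lfloor a/q\rfloor}V).
\]
Suppose $a<q$, and let $m=f(n)\leq n$. If $m=0$, the product is $V^n$. Otherwise $a\geq1$. The $k$-th letter $V$ precedes the $l$-th letter $U$ exactly when $f(k)<l$, that is, when $k\leq f^*(l):=\lfloor(ql-b-1)/a\rfloor$. Hence
\[
W(a,b,q,n;U,V)=V^{f^*(1)}\,U\,W(q,q-b-1,a,m-1;V,U)\,V^{n-f^*(m)} .
\]
The pair $(a,q)$ evolves as in Euclid's algorithm, and the powers are obtained by repeated squaring.
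\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We reduce from \#\textsc{Partition}: given positive integers $w_1,\dots,w_n$, count the $\alpha\in\{\pm1\}^n$ with $\sum\alpha_jw_j=0$. This problem is well known to be \#P-hard; the usual reductions from 3-SAT through \textsc{Subset Sum} preserve the number of solutions up to a factor $2$.

Let $W=\sum w_j$. Let $p_j$ be the $j$-th odd prime, and $q_j$ its least power above $16nW$. Choose an integer $m_j$, not divisible by $p_j$, with $|m_j/q_j-w_j/(4W)|\leq1/q_j$. Put
\[
b=\prod_jq_j,\qquad\theta_j=m_jb/q_j,\qquad a=\Bigl(\sum_j\theta_j\Bigr)^2,\qquad x_\alpha=\sum_j\alpha_j\theta_j .
\]
The number $\theta_j$ is a unit modulo $q_j$ and vanishes modulo the other $q_i$. As $q_j$ is an odd prime power, $x^2\equiv a\pmod{q_j}$ holds exactly when $x\equiv\pm\theta_j\pmod{q_j}$. The square roots of $a$ modulo $b$ are therefore the $2^n$ distinct classes of the $x_\alpha$. Moreover,
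\[
\Bigl|\frac{x_\alpha}b-\frac{\sum_j\alpha_jw_j}{4W}\Bigr|<\frac1{16W} .
\]
Thus $|x_\alpha|<b/2$ for all $\alpha$, and $|x_\alpha|\leq X:=\lfloor b/(8W)\rfloor$ if and only if $\sum\alpha_jw_j=0$. The required count is the number of integers $x$ with $|x|\leq X$ and $x^2\equiv a\pmod b$.

Let $\gamma$ be the largest integer at most $X^2$ that is congruent to $a$ modulo $b$. It is nonzero, since $a$ is a unit. If $\gamma<0$, the count is $0$. Otherwise it is the number of solutions of $x^2+by=\gamma$ in $\bbZ\times\bbN$.
\end{proof}

\end{document}
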